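# The price of the kink tolerance in polyhedral Newton-min algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** The polyhedral Newton-min algorithm of Dussault, Frappier and Gilbert solves complementarity problems by handling with inequalities the negative kinks of the minimum function that lie within a tolerance $\tau$ of the iterate. Its global convergence theorem holds for every constant $\tau>0$, and a small $\tau$ makes the iterations cheap. We determine how small the tolerance can be. With Armijo backtracking and positive nonincreasing tolerances $\tau_k$, the algorithm converges on all problems defined by a Lipschitz $C^1$ uniform P-function if and only if $\sum_k\tau_k=\infty$. On a linear problem with a given P-matrix and a constant tolerance, $O(1+R/\tau)$ iterations halve a residual of size $R$. For the Euclidean least-norm direction, with backtracking or exact linesearch, this order is attained by a symmetric positive definite matrix of order 5 that depends only on the backtracking factor. With the same matrix, summable tolerances that decrease slowly enough can cause convergence to a non-solution from an open set of starting points. A second construction, in dimension 4, shows that, under backtracking, neither another choice of direction in the polyhedron nor the hybrid variants can improve the summability threshold or the order $R/\tau$ on P-function problems.

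**Keywords** complementarity problem · global convergence · iterative complexity · kink tolerance · linesearch · lower bound · P-matrix · polyhedral Newton-min algorithm.

**Mathematics Subject Classification (2020)** 49M15 · 65K15 · 90C33 · 90C60.

## 1 Introduction

### 1.1 The problem and the question

Given continuously differentiable maps $F,G:\mathbb R^n\to\mathbb R^n$, the complementarity problem asks for a point $x$ such that
$$0\leqslant F(x)\perp G(x)\geqslant 0. \tag{1.1}$$
Its solutions are the zeros of
$$H(x):=\min(F(x),G(x))\qquad\text{and of}\qquad \theta(x):=\tfrac12\|H(x)\|^2 .$$
We call $\|H(x)\|$ the *residual*. When $F(x)=Mx+q$ and $G(x)=x$, problem (1.1) is the linear complementarity problem $\mathrm{LCP}(M,q)$.

A linesearch on $\theta$ along a Newton direction can be blocked by a *negative kink*, that is, a set on which $F_i=G_i<0$ for some $i$. The polyhedral Newton-min (PNM) algorithm of Dussault, Frappier and Gilbert [5] anticipates these kinks. When $F_i(x)$ and $G_i(x)$ are negative and differ by less than a *kink tolerance* $\tau$, the $i$th Newton equation is replaced by two inequalities. Regular accumulation points are then solutions, whatever the constant $\tau>0$ [5; theorem 3.7].

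Since inequalities are costly, a very small $\tau$ is recommended in [5], where the complexity of the algorithm is left open. This raises two questions. Can the tolerance be driven to zero along the iterations? How many iterations does a small constant tolerance cost?

### 1.2 A few related results

The convergence theorem for Pang's damped Newton method [11] needs strong differentiability at the limit point. This assumption is removed in [12, 9] by modifying the direction for all indices with $F_i<0$ and $G_i<0$, which is comparable to taking $\tau=\infty$. The finite tolerance of [5] resembles the anti-zigzagging tolerances of feasible direction methods [15], whose purpose is illustrated by Wolfe's jamming example [14].

Near a regular solution of an LCP, the Newton-min method terminates in one step [8]. Far from it, the undamped method can cycle with a P-matrix [1], and the Harker–Pang globalization can need $n$ iterations with a symmetric positive definite matrix [4]. Classical pivoting methods can need exponentially many pivots [10, 7]. These lower bounds grow with the dimension. We know of no earlier lower bound in terms of the kink tolerance.

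### 1.3 An overview of the results

Section 2 contains the positive results. The convergence theorem of [5] for PNM directions survives with any tolerances such that $\sum_k\tau_k=\infty$ (theorem 2.3). For an LCP with a given P-matrix and a constant tolerance, $O(1+\|H(x_0)\|/\tau)$ iterations halve the residual (corollary 2.4). The rest of the paper shows that both statements are sharp.

Section 3 builds a symmetric positive definite LCP of order 5 in which the Euclidean least-norm direction sends the iterates back and forth between two negative kinks. A third kink keeps the distance between the first two proportional to the current tolerance, provided the tolerance decreases slowly. Each displacement then has length at most $\tau_k$ (theorem 3.1). In particular, the algorithm is not polynomial, even for one fixed matrix.

Section 4 treats arbitrary selection rules in the polyhedron and the hybrid algorithms of [5]. There, the iterates wind around an intersection of kinks without ever coming within the tolerance. This gives the same order of complexity with a P-matrix of order 4 (theorem 4.4). It also gives a $C^\infty$ counter-example for every summable nonincreasing sequence of tolerances (theorem 4.5).

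### 1.4 Notation and definitions

We denote the Euclidean norm by $\|\cdot\|$, the maximum norm by $|\cdot|$, and the $i$th basis vector by $e^i$. We set $t^-:=\max(0,-t)$. The map $F$ is a *uniform P-function* if, for some $c>0$,
$$\max_i\,(x-x')_i\,(F(x)-F(x'))_i\geqslant c\|x-x'\|^2\qquad\text{for all }x,x'. \tag{1.2}$$
An affine map has this property exactly when its matrix is a P-matrix (all its principal minors are positive). Principal submatrices and Schur complements of P-matrices are P-matrices, and an LCP with a P-matrix has a unique solution [3].

## 2 Tolerances that ensure convergence

### 2.1 Statement of the algorithm

For $\tau>0$, let
$$I_\tau(x):=\{i: F_i(x)<0,\ G_i(x)<0,\ |F_i(x)-G_i(x)|<\tau\}.$$
For each $i\notin I_\tau(x)$, let $P_i\in\{F_i,G_i\}$ satisfy $P_i(x)=H_i(x)$. The secure PNM directions of [5] are the solutions $d$ to
$$\begin{cases}
P_i(x)+P_i'(x)d=0 & \text{if } i\notin I_\tau(x),\\
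F_i(x)+F_i'(x)d\geqslant0,\quad G_i(x)+G_i'(x)d\geqslant0 & \text{if } i\in I_\tau(x).
\end{cases}\tag{2.1}$$

**Algorithm 2.1 (PNM algorithm with variable tolerances)** Fix $\beta\in(0,1)$, $\omega\in(0,\frac12)$, a norm, and positive tolerances $\tau_k$. Iteration $k\geqslant0$ is as follows.

1. If $\theta(x_k)=0$, stop.
2. Take a least-norm solution $d_k$ to (2.1), with $x=x_k$ and $\tau=\tau_k$.
3. Take for $\alpha_k$ the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ such that
$$\theta(x_k+\alpha d_k)\leqslant(1-2\omega\alpha)\,\theta(x_k). \tag{2.2}$$
4. Set $x_{k+1}:=x_k+\alpha_kd_k$.

For constant tolerances, this is algorithm 2.11 of [5], whose factor $1-\eta$ is absorbed in $\omega$. By *exact linesearch* we mean that step 3 instead minimizes $\theta(x_k+\alpha d_k)$ over $\alpha\geqslant0$.

We shall use the following *scaling property*, valid when $G$ is the identity. Replacing $F$, $x_0$ and $\tau_k$ by $RF(\cdot/R)$, $Rx_0$ and $R\tau_k$, with $R>0$, multiplies all iterates by $R$. For an LCP, this replaces $q$ by $Rq$.

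### 2.2 Convergence and upper bound

**Lemma 2.2 (decrease of the linearized residual)** *Let $d$ satisfy (2.1) and set $\Lambda:=\|F'(x)d\|+\|G'(x)d\|$. If $\alpha\in[0,1]$ and $\alpha\Lambda\leqslant\tau$, then*
$$\|\min(F(x)+\alpha F'(x)d,\ G(x)+\alpha G'(x)d)\|^2\leqslant(1-\alpha)^2\|H(x)\|^2+\alpha^2\Lambda^2 .$$

*Proof* We omit the argument $x$. Let $m_i$ be the $i$th component of the minimum and let $\Lambda_i:=|F_i'd|+|G_i'd|$. Since $\sum_i\Lambda_i^2\leqslant\Lambda^2$, it suffices to show that $|m_i|\leqslant\max((1-\alpha)|H_i|,\alpha\Lambda_i)$.

If $i\in I_\tau$, then $(1-\alpha)H_i\leqslant m_i\leqslant\alpha\Lambda_i$. Otherwise, assume by symmetry that $P_i=F_i$, so that $F_i+\alpha F_i'd=(1-\alpha)H_i$.

- If $G_i<0$, then $G_i-F_i\geqslant\tau\geqslant\alpha\Lambda_i$, hence $m_i=(1-\alpha)H_i$.
- If $G_i\geqslant0$, then $\min((1-\alpha)H_i,-\alpha\Lambda_i)\leqslant m_i\leqslant(1-\alpha)H_i$. □

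The next proof uses the usual rejected-stepsize argument, as in [9, 5].

**Theorem 2.3 (nonsummable tolerances suffice)** *Suppose that $\sum_k\tau_k=\infty$ and that algorithm 2.1 generates a sequence with an accumulation point $\bar x$. If the directions computed at the iterates near $\bar x$ are bounded, then $\theta(x_k)\to0$ and $\bar x$ solves (1.1).*

*Proof* Suppose that the decreasing sequence $\{\theta(x_k)\}$ has a positive limit. By (2.2), $\sum_k\alpha_k<\infty$. The directions being bounded near $\bar x$, the iterates cannot leave a given small ball around $\bar x$ once they enter the ball of half its radius at a large enough index. Hence $x_k\to\bar x$, and the numbers $\Lambda$ of lemma 2.2 have an upper bound $\bar\Lambda$.

For large $k$, the stepsize $\hat\alpha_k:=\alpha_k/\beta$ is rejected. If $\hat\alpha_k\bar\Lambda\leqslant\tau_k$, lemma 2.2 and the continuity of $F'$ and $G'$ give
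$$\theta(x_k+\hat\alpha_kd_k)\leqslant(1-2\hat\alpha_k)\theta(x_k)+o(\hat\alpha_k).$$
For large $k$, this implies (2.2) at $\hat\alpha_k$, which is impossible. So $\tau_k<\bar\Lambda\alpha_k/\beta$ for all large $k$, contradicting $\sum_k\tau_k=\infty$. □

**Corollary 2.4 (uniform P-functions)** *Let $G$ be the identity and $F$ be a Lipschitz $C^1$ uniform P-function.*

1) *Algorithm 2.1 is well defined. If $\sum_k\tau_k=\infty$, it reaches or converges to the unique solution, from any starting point.*
2) *If $F(x)=Mx+q$, there is a constant $c_0>0$, depending only on $M$, $\beta$, $\omega$ and the norm, such that, with backtracking or exact linesearch,*
$$\theta(x_{k+1})\leqslant\big(1-c_0\min(1,\tau_k/\|H(x_0)\|)\big)\,\theta(x_k).$$
*For a constant tolerance, $O(1+\|H(x_0)\|/\tau)$ iterations therefore halve the residual.*

*Proof* 1) Let $L_F$ be a Lipschitz constant of $F$. By (1.2), $\max_i d_i(F'(x)d)_i\geqslant c\|d\|^2$ for all $d$, so $F'(x)$ is a P-matrix.

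Add to (2.1) the requirement that one inequality of each pair be active. Eliminating the equations leaves an LCP with a P-matrix, so this system has a solution $d$. For every $i$, either $|d_i|$ or $|(F'(x)d)_i|$ is at most $|H_i(x)|$. Hence $c\|d\|\leqslant(1+L_F)\|H(x)\|$. By the equivalence of norms, there is a constant $\kappa$ such that
$$\|F'(x_k)d_k\|+\|d_k\|\leqslant\kappa\|H(x_k)\|. \tag{2.3}$$

We recall a standard error bound [6]. The vectors $x-H(x)$ and $F(x)-H(x)$ are nonnegative and complementary. With $\Delta$ denoting differences between two points, this gives $(\Delta x-\Delta H)_i(\Delta F-\Delta H)_i\leqslant0$ for all $i$. By (1.2), $c\|\Delta x\|\leqslant(1+L_F)\|\Delta H\|$. The iterates are thus bounded and theorem 2.3 applies. The error bound then yields uniqueness and convergence.

2) By lemma 2.2 and (2.3), $\theta(x_k+\alpha d_k)\leqslant(1-\alpha)\theta(x_k)$ whenever
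$$0\leqslant\alpha\leqslant\underline\alpha_k:=\min\Big(\frac1{1+\kappa^2},\ \frac{\tau_k}{\kappa\|H(x_0)\|}\Big).$$
Both linesearches therefore give $\theta(x_{k+1})\leqslant(1-2\omega\beta\underline\alpha_k)\theta(x_k)$. □

## 3 A trap for the least-norm direction

From now on, $G$ is the identity. The *gaps* $g_i(x):=F_i(x)-x_i$, $i=1,2,3$, locate $x$ with respect to the first three kinks. This section states the first lower bound, computes the directions and stepsizes near a suitable point, and then proves the bound by induction.

### 3.1 The problem and the result

Choose a rational $\zeta\in(3,4)$ such that
$$\frac{8-\zeta}{\zeta}\quad\text{and}\quad\frac{43/5-\zeta}{\zeta}\quad\text{are not integer powers of }\beta. \tag{3.1}$$
This excludes only finitely many values. The affine functions
$$u:=x_1-x_2+\zeta(x_5-1),\qquad w:=3x_2+x_3+5x_5-1,\qquad r:=3x_1+x_3+x_4+33x_5-30$$
vanish at $\bar x:=(-1,-1,-1,1,1)$. For a large integer $L$, let $F(x)=Mx+q$ be the gradient of
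$$\tfrac12\big(x_1^2+x_2^2+x_3^2+(x_5+20)^2+Lu^2+w^2+r^2\big).$$
The data are rational and $M$ is symmetric positive definite. Explicitly,
$$g_1=Lu+3r,\qquad g_2=-Lu+3w,\qquad g_3=w+r,$$
$$F_4=r,\qquad F_5=x_5+20+\zeta Lu+5w+33r.$$
Hence $H(\bar x)=(-1,-1,-1,0,1)$ has norm 2, and
$$g_1+g_2=3g_3. \tag{3.2}$$
One can view the kinks $g_1=0$ and $g_2=0$ as the walls of a corridor of width $3g_3$.

**Theorem 3.1 (lower bound with a symmetric positive definite matrix)** *Given $\beta$, one can fix $L$, $\nu>0$ and $\rho\in(0,1)$ so that the following holds. Let $R>0$ and let the tolerances satisfy $\rho\tau_k\leqslant\tau_{k+1}\leqslant\tau_k$ for all $k$. Apply algorithm 2.1 to $\mathrm{LCP}(M,Rq)$, with the Euclidean norm and either backtracking (for any $\omega$) or exact linesearch. Then, for all $x_0$ in a neighborhood of $R\bar x+\frac12\tau_0e^3$,*
$$\tau_0+\sum_{l<k}\tau_l\leqslant\nu R\quad\Longrightarrow\quad \tfrac32R<\|H(x_k)\|<\tfrac52R\ \text{ and }\ \|x_{k+1}-x_k\|\leqslant\tau_k .$$
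*In particular, from these starting points:*

1) *with a constant tolerance $\tau$, halving the residual takes more than $\nu R/\tau-1$ iterations;*
2) *if the tolerances are summable and $\nu R\geqslant2\sum_k\tau_k$, the iterates converge to a point that is not a solution.*

Take $\tau=1$ and an integer $R$. The problem and the point $R\bar x+e^3/2$ are written with $O(\log R)$ bits. The number of iterations is therefore exponential in the input length, although $M$ is fixed.

### 3.2 Directions and stepsizes

In this section, $O(\cdot)$ hides absolute constants. We take $L$ large, depending on $\beta$ and $\zeta$, and then $\nu\leqslant1/10$ small, depending on $L$.

Let $E(x):=g_1(x)^-+g_2(x)^-$ measure how far $x$ lies beyond a wall. For $\tau\leqslant\nu$, call $x$ *$\tau$-trapped* if
$$\|x-\bar x\|\leqslant\nu,\qquad \tfrac23\tau\leqslant g_3(x)\leqslant2\tau,\qquad E(x)\leqslant\tfrac14\beta\tau .$$
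At such a point, $I:=I_\tau(x)=\{i\leqslant3:g_i(x)<\tau\}$. By (3.2), $I$ cannot contain both 1 and 2. Define the *front wall* by $j:=2$ if $1\in I$ and $j:=1$ otherwise. Let $j':=3-j$ be the other wall. Then $j\notin I$ and $\tau\leqslant g_j(x)\leqslant7\tau$.

**Lemma 3.2 (directions)** *At a $\tau$-trapped point, the least-norm direction satisfies $\|d\|=O(1)$ and has the following properties.*

1) *The speed $\sigma:=-g_j'd$ equals $\zeta L+O(1)$ if $j=1$. It equals $(8-\zeta)L+O(1)$ or $(43/5-\zeta)L+O(1)$ if $j=2$. Moreover, $2L\leqslant\sigma\leqslant6L$ and $g_{j'}'d\geqslant\sigma/2$.*
2) *One has $|g_3'd|\leqslant14$, with $g_3'd\leqslant-\frac12$ if $g_3(x)\geqslant\tau$, and $g_3'd>0$ otherwise.*

*Proof* Drop from (2.1) the inequalities $F_i(x)+F_i'd\geqslant0$, $i\in I$. For fixed $I$, the least-norm solution to the remaining system depends continuously on $x$. At $x=\bar x$, that system reads
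$$d_5=-1,\qquad d_4=33-3d_1-d_3,\qquad d_i=1\ \ (i\leqslant3,\ i\notin I),\qquad d_i\geqslant1\ \ (i\in I).$$
Clearly $d_2=1$ at the solution. Stationarity with respect to $d_1$ reads $d_1=3d_4$, and with respect to $d_3$ it reads $d_3=d_4$. This gives the following solutions.

| $I\cap\{1,3\}$ | $d_1$ | $d_3$ | $d_4$ | $g_1'd$ | $g_3'd$ |
|---|---|---|---|---|---|
| $\varnothing$ | $1$ | $1$ | $29$ | $-\zeta L$ | $-1$ |
| $\{3\}$ | $1$ | $15$ | $15$ | $-\zeta L$ | $13$ |
| $\{1\}$ | $48/5$ | $1$ | $16/5$ | $(43/5-\zeta)L$ | $-1$ |
| $\{1,3\}$ | $9$ | $3$ | $3$ | $(8-\zeta)L$ | $1$ |

By the table and (3.2), $g_i'd\geqslant1$ for every $i\in I$. Since $F_i(x)+F_i'd=(x_i+d_i)+g_i(x)+g_i'd$, the dropped inequalities hold strictly near $\bar x$. The solution to the relaxed problem is therefore the PNM direction.

Choose $\nu$ so that $H(x)$, $F(x)$, $d$ and $Md$ are within $1/10$ of their values at $\bar x$, for each $I$. The claims follow from the table and (3.2). □

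The inequalities thus push the iterate away from the wall that is within the tolerance, toward the wall that is not.

**Lemma 3.3 (stepsizes)** *Let $x$ be $\tau$-trapped and let $x^+=x+\alpha d$ be the next iterate, with either linesearch. Then:*

1) *$\beta\tau/(6L)\leqslant\alpha=O(\tau/L)$;*
2) *$g_{j'}(x^+)>0$ and $E(x^+)=O(E(x)+\tau/L)$;*
3) *with exact linesearch, $E(x)=0$ implies $E(x^+)=0$.*

*Proof* For $s\geqslant0$,
$$H_j(x+sd)\leqslant F_j(x+sd)\leqslant-0.9-s(\sigma-1.1),$$
while $\|H(x)\|\leqslant2.1$. Any stepsize that does not increase $\theta$ is therefore at most $1/L$.

For $s\in[0,1/L]$, the function $F_5-x_5$ stays above $19-\zeta^2-O(1/L)>0$ along $x+sd$, and $F_4<x_4$ there. Hence
$$\begin{aligned}H_i(x+sd)&=x_i+sd_i-(g_i(x)+s\,g_i'd)^-<0&&(i\leqslant3),\\ H_i(x+sd)&=(1-s)H_i(x)&&(i=4,5).\end{aligned}\tag{3.3}$$

The front wall is reached at $s^\circ:=g_j(x)/\sigma\in[\tau/(6L),7\tau/(2L)]$. On $[0,s^\circ]$, the gaps $g_j$ and $g_3$ stay nonnegative and $g_{j'}$ increases. Also $d_i\geqslant-x_i$ for $i\leqslant3$, and $F_{j'}(x)+F_{j'}'d\geqslant0$. So, on this interval, $\theta(x+sd)$ is strictly decreasing and is at most $(1-s)^2\theta(x)$. Both linesearches therefore give $\alpha\geqslant\beta s^\circ$. It follows that
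$$g_{j'}(x^+)\geqslant-E(x)+\beta\tau/2>0,\qquad E(x^+)=(g_j(x)-\alpha\sigma)^-.$$

By (3.3), $|H_j(x^+)|=(1-\alpha)|H_j(x)|+E(x^+)$. Each other $|H_i|$ decreases by at most $O(E(x)+\alpha)$. Since $|H_j(x)|\geqslant0.9$ and $\theta(x^+)\leqslant\theta(x)$, we get $E(x^+)=O(E(x)+\alpha)$. Then
$$2L\alpha\leqslant\alpha\sigma\leqslant g_j(x)+E(x^+)=O(\tau+\alpha).$$
For large $L$, this proves points 1 and 2.

Finally, let $E(x)=0$. On $[s^\circ,1/L]$, the component $|H_j|$ grows at a rate of at least $\sigma-1.1$, whereas the others decrease at a rate $O(1)$. So $\theta$ increases there, and the exact stepsize is $s^\circ$. □

### 3.3 Proof of theorem 3.1

By scaling, assume that $R=1$. Set $\rho:=1-\beta/(24L)$ and $E_k:=E(x_k)$. Take $x_0$ in the open set defined by
$$\|x_0-\bar x\|<\tau_0,\qquad g_1(x_0)>0,\qquad g_2(x_0)>0,\qquad \tfrac23\tau_0<g_3(x_0)<2\tau_0 .$$
This set contains $\bar x+\frac12\tau_0e^3$, where $g=(\frac32,\frac32,1)\tau_0$.

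We prove by induction that, as long as $\tau_0+\sum_{l<k}\tau_l\leqslant\nu$,

- $x_k$ is $\tau_k$-trapped, and
- no three consecutive terms of $E_0,\dots,E_k$ are positive.

This is true for $k=0$, and $E_0=0$. Assume that it is true up to $k$.

[*Displacement*] By lemmas 3.2 and 3.3, $\|x_{l+1}-x_l\|=O(\tau_l/L)\leqslant\tau_l$ for $l\leqslant k$. Hence $\|x_{k+1}-\bar x\|\leqslant\tau_0+\sum_{l\leqslant k}\tau_l$.

[*Width of the corridor*] The gap $g_3$ changes by $O(\tau_k/L)$. If $g_3(x_k)<\tau_k$, it increases and stays below $2\rho\tau_k$. If $g_3(x_k)\geqslant\tau_k$, it stays above $\frac23\tau_k$, and
$$g_3(x_{k+1})\leqslant2\tau_k-\frac{\beta\tau_k}{12L}=2\rho\tau_k .$$
In both cases, $\frac23\tau_{k+1}\leqslant g_3(x_{k+1})\leqslant2\tau_{k+1}$.

[*Crossing of the walls*] With exact linesearch, all the $E_l$ vanish. With backtracking, apply lemma 3.3(2) at most three times, starting from the last zero term. This gives $E_l=O(\tau_l/L)$ for all $l\leqslant k+1$. In particular, $E_{k+1}\leqslant\beta\tau_{k+1}/4$.

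Suppose that $E_{k-1}$, $E_k$ and $E_{k+1}$ are all positive. Iterations $k-1$ and $k$ then cross the whole corridor in opposite directions. Their speeds $\sigma_l$ satisfy
$$\alpha_l\sigma_l=3g_3(x_l)+E_l+E_{l+1}\qquad(l=k-1,k).$$
The two right-hand sides are at least $2\tau_k$ and differ by $O(\tau_k/L)$. Therefore
$$\frac{\sigma_{k-1}}{\sigma_k}=\frac{\alpha_k}{\alpha_{k-1}}\,\big(1+O(1/L)\big).$$
The ratio of the stepsizes is an integer power of $\beta$. By lemma 3.2(1), the ratio of the speeds, or its inverse, is within $O(1/L)$ of one of the two numbers in (3.1). This is impossible for large $L$, which completes the induction.

Trapped points have a residual in $[1.9,2.1]$, so the implication in the theorem holds. Points 1 and 2 follow from it. □

## 4 Lower bounds for any choice of the direction

The previous trap relies on the least-norm rule and on a slow decrease of the tolerances. This section removes both restrictions, for backtracking and P-function problems.

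Suppose that $I_\tau(x)=\varnothing$ and that $F_i(x)\neq x_i$ for all $i$. Then (2.1) is the ordinary Newton system for $H$. At such a point, algorithm 2.1, its modifications with any other rule for selecting a solution to (2.1), and the hybrid algorithms 3.8 and 3.10 of [5] all take a Newton step with backtracking. We call all these methods *PNM variants*. We study this damped Newton iteration and check afterwards that its gaps exceed the tolerances.

### 4.1 A cyclic linear problem

Write $x=(y,t)\in\mathbb R^3\times\mathbb R$. Let $\mu>0$ be small, and set $m:=4/(1-\beta)$, $\varepsilon:=\mu^3$ and
$$A:=\begin{pmatrix}m&0&1+2m\\1+2\varepsilon&\varepsilon&0\\0&1+2m&m\end{pmatrix},\qquad p:=\begin{pmatrix}m\\ \varepsilon\\ m\end{pmatrix},\qquad \gamma:=\frac12\begin{pmatrix}1/(1-\mu)\\1\\1\end{pmatrix}.$$
The matrix $A$ is a P-matrix. Its cyclic pattern is borrowed from the cycling examples of [13, 1].

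For small $\mu$, $\|\gamma\|<1$. Let $\bar x=(\bar y,\bar t)$ now be the unit vector with $\bar y:=-(1-\omega)\gamma$ and $\bar t>0$. Define
$$\bar F(y,t):=(Ay+p+t\pi,\ t+1),\qquad\text{where }\pi:=(\bar y-A\bar y-p)/\bar t .$$
The matrix of $\bar F$ is a block triangular P-matrix. The gaps $\bar g$ of $\bar F$ vanish at $\bar x$, and $\min(\bar F(\bar x),\bar x)=\bar x$. Since
$$\det(I-A)=(1-m)^2(1-\varepsilon)-(1+2m)^2(1+2\varepsilon)\neq0,$$
the pair $(\bar g,t)$ is an affine coordinate system on $\mathbb R^4$.

Say that $x$ is in *cell $i$* if its $i$th gap is negative and the other two are positive. For $\bar F$, the full Newton step from cell $i$ ends at $z^i:=(-e^i,0)$. The vectors $v^i:=\bar g(z^i)$ are
$$v^1=(1,-1-\varepsilon,m),\qquad v^2=(m,1,-1-m),\qquad v^3=(-1-m,\varepsilon,1),$$
and they satisfy
$$v^1+v^2+v^3=0. \tag{4.1}$$

### 4.2 Three consecutive iterations

Let $B$ be the ball of radius 2 centered at the origin. For a new constant $\nu>0$, call a $C^1$ map $F$ *admissible* if $\|F-\bar F\|+\|F'-\bar F'\|\leqslant\nu$ on $B$. The gaps $g$ and the cells now refer to $F$. For $x$ in cell $i$, define the predicted overshoots and their weighted rate by
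$$E_l(\alpha):=\big[\operatorname{sgn}(g_l(x))\,(g_l(x)+\alpha v^i_l)\big]^-\quad(l=1,2,3),\qquad \ell(\alpha):=\gamma^{\mathsf T}E(\alpha)/\alpha .$$

**Lemma 4.1 (the Armijo test near $\bar x$)** *Given $\mu$, there is a $\nu>0$ with the following property. Let $F$ be admissible, let $x$ be in cell $i$ with $\|x-\bar x\|\leqslant\nu$, and let $d$ be the Newton direction at $x$. Then $\frac34<\|H(x)\|<\frac54$ and $\|d\|\leqslant3$. Moreover, for $\alpha\in(0,\nu]$:*

1) *$|g(x+\alpha d)-g(x)-\alpha v^i|\leqslant\mu^3\alpha$;*
2) *if $\ell(\alpha)\leqslant1-\mu^3$, the stepsize $\alpha$ satisfies (2.2);*
3) *if $\ell(\alpha)\geqslant1+\mu^3$, no stepsize in $[\alpha,1]$ satisfies (2.2).*

*Proof* Here the hidden constants depend only on $\bar F$. The Newton system is an $O(\nu)$ perturbation of a nonsingular system with solution $z^i-\bar x$. So $d=z^i-\bar x+O(\nu)$ and $[x,x+d]\subseteq B$. Also $H(x)=\bar x+O(\nu)$. Uniformly for $s\in(0,1]$,
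$$g(x+sd)=g(x)+sv^i+O(\nu s),\qquad H(x+sd)=(1-s)H(x)-(E(s),0)+O(\nu s).$$
The first estimate gives point 1.

The function $\hat\theta(s):=\frac12\|(1-s)H(x)-(E(s),0)\|^2$ is convex on $[0,1]$, because $H_l(x)<0$ and $E_l$ is convex and nonnegative for $l\leqslant3$. Hence
$$\Psi(s):=\frac{\hat\theta(s)-\theta(x)}s+2\omega\theta(x)$$
is nondecreasing on $(0,1]$. The test (2.2) at $s$ reads $\Psi(s)+O(\nu)\leqslant0$. For $\alpha\leqslant\nu$, expanding the square and using $E(\alpha)=O(\alpha)$ gives
$$\Psi(\alpha)=-1-\bar y^{\mathsf T}E(\alpha)/\alpha+\omega+O(\nu)=(1-\omega)(\ell(\alpha)-1)+O(\nu).$$
Points 2 and 3 follow for small $\nu$. □

Consider the cone
$$K:=\{(-a,b_2,b_3):\ a>0,\ \ \mu a/4<b_2<\mu a,\ \ \mu a/4<b_3<\mu a\}.$$

**Lemma 4.2 (a round of three equal steps)** *One can fix $\mu$, then $\nu$, then $\bar a>0$, so that the following holds. Let $F$ be admissible, $\|x-\bar x\|\leqslant\nu/2$, and $g(x)=(-a,b_2,b_3)\in K$ with $a\leqslant\bar a$. The three iterations starting from $x$ then begin in cells 1, 2 and 3, and they use the same stepsize*
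$$\alpha\in\big(\beta a/(2\mu),\ 2a/\mu\big).$$
*At the three points where they begin, all gaps are at least $\mu a/8$ in absolute value.*

*Proof* Here the hidden constants depend only on $\beta$. Take $\bar a:=\beta\mu\nu/24$, so that lemma 4.1 covers all the points and stepsizes below.

[*First step*] For $s\in[\beta a/(2\mu),2a/\mu]$,
$$\ell(s)=\gamma_1(1-a/s)+\tfrac12(1+\varepsilon-b_2/s)=1+\gamma_1(\mu-a/s)+O(\mu^2).$$
For small $\mu$, lemma 4.1 rejects all stepsizes in $[2a/\mu,1]$. It accepts those in $(\beta a/(2\mu),a/(2\mu)]$, an interval that contains a power of $\beta$. This locates $\alpha$. The new gaps are $\alpha\,((1,-1,m)+O(\mu))$, so the new point is in cell 2.

[*Second step*] Now $\ell(\alpha)=\frac12+O(\mu)$, while the third overshoot alone gives
$$\ell(\alpha/\beta)\geqslant\tfrac12\big(1+m(1-\beta)\big)-O(\mu)=\tfrac52-O(\mu).$$
The stepsize is again $\alpha$, and the new gaps are $\alpha\,((1+m,0,-1)+O(\mu))$. More precisely, the second one is $b_2+O(\mu^3\alpha)=b_2+O(\mu^2a)\geqslant\mu a/8$. The new point is in cell 3.

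[*Third step*] Now $\ell(\alpha)=O(\mu)$, while the first overshoot gives
$$\ell(\alpha/\beta)\geqslant\tfrac12(1+m)(1-\beta)-O(\mu)\geqslant2-O(\mu).$$
The stepsize is $\alpha$ once more. The remaining bounds on the gaps follow from their expressions above. □

From now on, $\mu$, $\nu$ and $\bar a$ are fixed, and the hidden constants depend only on $\beta$ and $\omega$.

By (4.1), a round brings the gaps almost back to their initial values. A small nonlinearity can steer what remains. Fix a compactly supported $C^\infty$ function $\chi$ equal to 1 near $B$. For a smooth $\varphi:\mathbb R\to\mathbb R^3$, set
$$F_i(x):=\bar F_i(x)+\chi(x)\,\varphi_i(t)\,\bar g_i(x)\quad(i\leqslant3),\qquad F_4:=\bar F_4. \tag{4.2}$$
On $B$, $g_i=(1+\varphi_i(t))\bar g_i$. If $\sup(|\varphi|+|\varphi'|)$ is small enough, $F$ is admissible. It is then also a Lipschitz uniform P-function, since $F-\bar F$ has a small Lipschitz constant on $\mathbb R^4$.

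**Lemma 4.3 (drift during a round)** *Let $F$ be given by (4.2), with $\sup(|\varphi|+|\varphi'|)$ small enough. Consider a round of lemma 4.2, from $x=(y,t)$ to $x^+=(y^+,t^+)$, and suppose that $|\varphi(t)|^2\leqslant a$. Then $t-t^+$ lies between two positive constant multiples of $a$, and*
$$\bar g(x^+)-\bar g(x)=N\int_{t^+}^{t}\frac{\varphi(s)}s\,ds+O\big(a\,(t-t^+)\big),$$
*where $N:=\frac13(I-A)\operatorname{diag}(1/A_{ii})$ is nonsingular.*

*Proof* One has $t^+=(1-\alpha)^3t$, so $t-t^+=3\alpha t+O(a^2)$ is of the order of $a$. Throughout the round, $\bar g=O(a)$ and $\varphi$ varies by $O(a)$.

In cell $i$, the full Newton step ends at a point $z=((\xi-1)e^i,0)$. There, $\bar F_i(z)=A_{ii}\xi$ and $\bar g(z)=v^i+\xi(A-I)e^i$. The $i$th Newton equation reads
$$A_{ii}\xi+\varphi_i(t)\big(1+(A_{ii}-1)\xi\big)=O(a),$$
the term containing $\varphi_i'\bar g_i$ being $O(a)$. Since $|\varphi(t)|^2\leqslant a$, we get $\xi=-\varphi_i(t)/A_{ii}+O(a)$.

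The damped step replaces $\bar g$ by $(1-\alpha)\bar g+\alpha\bar g(z)$. Summing over the three cells and using (4.1) yields $\bar g(x^+)-\bar g(x)=3\alpha N\varphi(t)+O(a^2)$. Finally, the integral equals $3\alpha\varphi(t)+O(a^2)$. □

### 4.3 Constant and summable tolerances

Set $g^*:=(-1,\mu/2,\mu/2)$. For any $a'>0$,
$$|g-a'g^*|\leqslant\mu a'/10\quad\Longrightarrow\quad g\in K\ \text{ and }\ \tfrac23a'\leqslant-g_1\leqslant2a'. \tag{4.3}$$

**Theorem 4.4 (lower bound for all PNM variants)** *Given $\beta$ and $\omega$, there are a P-matrix $M$ of order 4, a vector $q$ and a constant $c>0$ with the following property. For any constant tolerance $\tau$ and any $R\geqslant\tau/c$, $\mathrm{LCP}(M,Rq)$ has a starting point from which every PNM variant with backtracking needs at least $cR/\tau$ iterations to halve the residual.*

*Proof* Take $F=\bar F$ and, by scaling, $R=1$, so that $\tau\leqslant c$ is small. Set $a_0:=12\tau/\mu$ and start at the point with coordinates $(\bar g,t)=(a_0g^*,\bar t)$.

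By lemma 4.3 with $\varphi=0$, a round changes $\bar g$ by $O(a_0^2)$ and $x$ by $O(a_0)$. So, for some constant $c'>0$, the premise of (4.3) with $a'=a_0$ and the hypotheses of lemma 4.2 persist for at least $c'/a_0$ rounds. During these rounds, all gaps are at least $\mu a_0/12=\tau$ in absolute value, and $x_4>0$. Hence $I_\tau$ is empty and all PNM variants produce these iterates. Their residuals stay in $(\frac34,\frac54)$. □

The next proof builds the function along the iterates, in the spirit of the worst-case examples of [2].

**Theorem 4.5 (summable tolerances fail)** *Let $\beta$ and $\omega$ be given, and let $\{\tau_k\}$ be positive, nonincreasing and summable. There is a $C^\infty$ uniform P-function $F:\mathbb R^4\to\mathbb R^4$, affine outside a compact set, and a starting point from which every PNM variant with backtracking converges to a point that is not a solution.*

*Proof* The run is divided into stages. During stage $j$, the gaps are halved, so slowly that the tolerance becomes small enough for stage $j+1$.

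[*Parameters*] Let $\delta>0$ be small and set $a_j:=2^{-j}\delta^3$. By scaling, we may assume that $\sum_k\tau_k\leqslant\mu a_0/24$. Let $n_j$ be the number of indices $k$ with $\tau_k>\mu a_j/24$. Then $n_0=0$ and, by monotonicity,
$$\tau_k\leqslant\mu a_j/24\qquad\text{for all }k\geqslant n_j. \tag{4.4}$$
Exchanging the order of summation gives $\sum_jn_ja_j\leqslant(48/\mu)\sum_k\tau_k\leqslant2a_0$.

For a constant $C$ fixed below, independently of $\delta$, define
$$T_j:=\frac{\delta}{(j+1)^2}+C\,n_{j+1}a_j,\qquad t_j:=\bar t+\sum_{l\geqslant j}T_l .$$
Then
$$\sum_jT_j=O(\delta)\qquad\text{and}\qquad a_j/T_j^2=O(\delta)\ \text{ uniformly in }j. \tag{4.5}$$
Fix a $C^\infty$ function $\psi\geqslant0$ with support in $[\frac13,\frac23]$ and integral 1. Start at the point $x^{(0)}$ with coordinates $(\bar g,t)=(a_0g^*,t_0)$, and initially let $\varphi=0$.

[*Stage $j$*] Suppose that the completed rounds lead to a point $x^{(j)}$ such that
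$$|\bar g(x^{(j)})-a_jg^*|\leqslant\mu a_j/20,\qquad t_j-T_j/3<x_4^{(j)}\leqslant t_j. \tag{4.6}$$
On $[t_{j+1},t_j]$, define
$$\varphi(s):=\frac{s}{T_j}\,\psi\Big(\frac{s-t_{j+1}}{T_j}\Big)\,N^{-1}\big(a_{j+1}g^*-\bar g(x^{(j)})\big).$$
By (4.5), $|\varphi|+|\varphi'|=O(\delta)$ and $|\varphi|^2=O(\delta a_j)$ on this interval.

Perform rounds until one ends with $t\leqslant t_{j+1}$, and call its end point $x^{(j+1)}$. As long as the previous rounds of the stage satisfy the hypotheses of lemmas 4.2 and 4.3 with $a\leqslant2a_j$, summing lemma 4.3 gives
$$\bar g=(1-\lambda)\,\bar g(x^{(j)})+\lambda\,a_{j+1}g^*+O(\delta a_j) \tag{4.7}$$
at the end of each of them. Here $\lambda\in[0,1]$ is the part of the integral of $\psi$ already traversed.

Put $a':=(1-\lambda/2)a_j$. For small $\delta$, (4.6), (4.7) and $g_i=(1+O(\delta))\bar g_i$ imply the premise of (4.3). Hence $g\in K$ and $a_j/3\leqslant a\leqslant2a_j$. Moreover, $\|x-\bar x\|=O(|\bar g|+|t-\bar t|)=O(\delta)$. The two lemmas therefore apply to the next round as well.

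Each round lowers $t$ by an amount of order $a_j$, so the stage ends. At its end, $\lambda=1$. Then (4.7) and (4.5) give (4.6) for $j+1$.

[*Consistency*] The pieces of $\varphi$ added at later stages do not alter stage $j$ or the earlier ones. Indeed, by lemma 4.2, trial stepsizes of at least $2a/\mu$ are rejected for every admissible $F$. The smaller trial steps of stage $j$ only involve points with $t\geqslant t_{j+1}-O(a_j)>t_{j+1}-T_{j+1}/3$, where the later pieces vanish.

[*Smoothness*] For fixed $i$, the $i$th derivative of $\varphi$ on $[t_{j+1},t_j]$ is bounded by a constant times $a_j/T_j^{i+1}$. This tends to zero as $j\to\infty$, because $T_j\geqslant\delta/(j+1)^2$. So $\varphi$, which vanishes outside $(\bar t,t_0)$, is $C^\infty$, and (4.2) defines a function $F$ of the announced type.

[*Tolerances*] Stage $j$ lowers $t$ by at least $2T_j/3$, and each of its iterations lowers $t$ by $O(a_j)$. With $C$ large enough, it therefore contains at least $n_{j+1}$ iterations. So the iterates of stage $j$ have indices $k\geqslant n_j$. By lemma 4.2, their gaps are at least $\mu a_j/24$ in absolute value, and $x_4>0$. By (4.4), $I_{\tau_k}(x_k)=\varnothing$ for all $k$.

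All PNM variants thus generate this sequence. Since $(\bar g,t)\to(0,\bar t)$, it converges to $\bar x$, where $\|H(\bar x)\|=1$. □

Corollary 2.4 and theorem 4.5 together give the exact threshold.

**Corollary 4.6 (characterization of the tolerances)** *Fix $\beta$, $\omega$ and the norms used in algorithm 2.1, and let $\{\tau_k\}$ be positive and nonincreasing. The following properties are equivalent:*

1) *$\sum_k\tau_k=\infty$;*
2) *for every $n$, every Lipschitz $C^1$ uniform P-function $F:\mathbb R^n\to\mathbb R^n$ and every starting point, algorithm 2.1 reaches or converges to the solution to $0\leqslant F(x)\perp x\geqslant0$.*

## 5 Conclusion

In the worst case, the progress of the PNM algorithm is governed by the sum of its tolerances. The schedule $\tau_k=1/(k+1)$ preserves global convergence, whereas $\tau_k=1/(k+1)^{p}$ does not for any $p>1$. A constant tolerance can cost a number of iterations proportional to $\|H(x_0)\|/\tau$, even on a strictly convex quadratic program with five nonnegative variables. This cost must be weighed against the cheaper directions that a small tolerance provides.

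These are worst-case results, and they do not describe typical instances. The first construction uses the exact relation (3.2), and the second uses (4.1). We have not determined whether every summable nonincreasing schedule fails on some *linear* problem: theorem 3.1 shows this only for the Euclidean norm and when $\tau_{k+1}\geqslant\rho\tau_k$. Nor have we determined whether a linesearch other than the two considered here can reduce the dependence on $1/\tau$.
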